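# MINIMAX LEARNING RATES FOR PARTIALLY LINEAR FUNCTIONAL MODELS WITH UNBOUNDED HIGH DIMENSIONAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how far the learning rates of Xia, Hou, He and Lv for the partially linear functional model (PLFM) extend beyond bounded covariates. The noise is Gaussian, the slope has norm at most $M$ in a reproducing kernel Hilbert space (RKHS), the $p$ scalar coefficients are $s$-sparse with $p\ge(10s)^3$, and the usual smallest eigenvalue condition holds with a small fixed constant. Each scalar covariate has a bounded $q$-th moment and the norm of the curve has a bounded $r$-th moment, where $2<q,r<\infty$. We show that the sample size needed to estimate the coefficients with finite worst-case error is of order $s^{q/(q-2)}\log p$. Above this threshold the minimax $\ell_1$ error at a fixed confidence level is of order $s\sqrt{\log p/n}+M\sqrt s\,n^{-1/2+1/r}$, so the functional term can slow the linear part by a power of $n$. We also find the minimax prediction error of the slope for every Mercer kernel. The bounds match up to constants. If the positiveness condition of those authors is added, their theorem extends to the whole range $s^2\log p=o(n)$ if and only if $q\ge4$ and $r\ge4$.

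*Key words and phrases.* Functional data, heavy tails, minimax lower bounds, sparsity, reproducing kernel Hilbert spaces.

## 1. Introduction.

In neuroimaging, chemometrics and environmental studies, a curve is often recorded together with many scalar measurements. A standard model for such data is

$$Y=\int_{\mathcal T}X(t)f^0(t)\,dt+Z^T\gamma^0+\epsilon. \tag{1.1}$$

Here $X$ is a centered random function, $Z=(z_1,\dots,z_p)^T$ is a centered random vector, and $\epsilon$ is standard normal and independent of $(X,Z)$. The slope $f^0$ belongs to an RKHS, and $\gamma^0$ has at most $s$ nonzero entries. We observe $n$ independent copies of $(Y,X,Z)$.

Kernel methods for the model without $Z$ are analyzed in [3], and (1.1) is treated by functional principal components in [7]. Xia, Hou, He and Lv [21] combine a kernel penalty with the Lasso, following the approach of [14]. They obtain

$$\|\hat\gamma-\gamma^0\|_1=O\Big(s\sqrt{\frac{\log p}{n}}\Big),\qquad \Big\|\int_{\mathcal T}X(\hat f-f^0)\Big\|^2=O\Big(\frac{s^2\log p}{n}\Big), \tag{1.2}$$

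and conclude that the functional term does not affect the linear part. They assume a lower eigenvalue bound, bounded covariates and a positiveness condition. They impose no upper eigenvalue bound and no comparison between moments of linear forms. They also suggest that unbounded covariates can often be handled by truncation. Later, [11] gave minimax rates for bounded $Z$ and a curve with sub-Gaussian norm, under further conditions on the projections of $Z$ on $X$ and on eigenvalue decay. See [22] for additive models with sub-Gaussian covariates.

For the sparse linear model, bounded designs are handled in [16, 17] with about $s\log p$ observations, up to further logarithms. Marginal tails of exponential type are treated in [8]. The results for polynomial tails in [9, 15, 19] assume a small-ball property or a moment comparison that holds uniformly over directions. Such assumptions do not follow from bounds on the individual covariates. The spiky designs of [9] defeat basis pursuit, but $\ell_0$ minimization still succeeds on them. To our knowledge, the minimax behavior under marginal moment bounds and a lower eigenvalue bound alone has not been determined, even without a functional term.

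In this paper we replace the boundedness assumption of [21] by $\mathbb E|z_j|^q\le1$ and $\mathbb E\|X\|_{L_2}^r\le1$, with $2<q,r<\infty$, and keep the eigenvalue condition. For $p\ge(10s)^3$, a small fixed eigenvalue constant and a fixed confidence level, we prove the following.

1. If $n\le\frac23s^{q/(q-2)}\log p$, every estimator of $\gamma^0$ has infinite worst-case error.
2. If $n$ exceeds a large constant times $s^{q/(q-2)}\log p$, the minimax $\ell_1$ error is of the order of the first rate in (1.2) plus $M\sqrt s\,n^{-1/2+1/r}$, where $M$ bounds the RKHS norm of $f^0$. We also find the minimax prediction error.
3. With the positiveness condition added, (1.2) holds once $n$ exceeds a large constant times $s^{q/(q-2)}\log p+s^{r/(r-2)}$. Below a small constant times this quantity, consistency can fail.

The lower bounds apply to all estimators, so no truncation scheme avoids them. The upper bounds are attained by convex programs whose tuning uses $q,r,s$ and $M$. They rest on an inequality between empirical and population norms (Lemma 4.4) that loses no logarithmic factor.

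## 2. Theoretical results.

### 2.1. Notation and definitions.

Let $\mathcal T$ be a compact interval and let $K$ be a continuous positive semi-definite kernel with RKHS $(\mathcal H,\|\cdot\|_K)$. Its integral operator $L_K$ has $L_2$-orthonormal eigenfunctions $\phi_\ell$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge0$. We scale $K$ so that $\mu_1=1$. The functions $\sqrt{\mu_\ell}\,\phi_\ell$ with $\mu_\ell>0$ form an orthonormal basis of $\mathcal H$. With $\Phi=L_KX$ we have

$$\zeta(f):=\int_{\mathcal T}X(t)f(t)\,dt=\langle\Phi,f\rangle_K,\qquad \|\Phi\|_K\le\|X\|_{L_2}.$$

For a function $g$ of one observation, put $\|g\|^2=\mathbb Eg^2$. We identify $g$ with its vector of sample values and write $\|g\|_{n,t}=(n^{-1}\sum_i|g_i|^t)^{1/t}$ and $\|g\|_n=\|g\|_{n,2}$.

Throughout, $p\ge3$, $1\le s\le p$ and $M\ge0$. We fix $q,r\in(2,\infty)$ and $0<\Lambda\le1/(4\sqrt q)$. The upper limit on $\Lambda$ is needed only for the lower bounds.

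**Condition A** (Eigenvalue condition). $\|Z^T\delta+\zeta(f)\|\ge\Lambda\|\delta\|_2$ for all $\delta\in\mathbb R^p$ and $f\in\mathcal H$.

Equivalently, the residual of $Z$ after linear projection on the closure of $\zeta(\mathcal H)$ has covariance at least $\Lambda^2I$. This is Condition A of [21].

**Condition B** (Moment condition). $\mathbb E|z_j|^q\le1$ for every $j$, and $\mathbb E\|X\|_{L_2}^r\le1$.

**Condition C** (Positiveness condition of [21]). $\|f\|_{L_2}^2\le C_K\|\zeta(f)\|^2$ for all $f\in\mathcal H$.

Condition C forces $\mathcal H$ to be finite dimensional. Indeed, if $f_1,\dots,f_d\in\mathcal H$ are orthonormal in $L_2$, then Bessel's inequality and Condition B give

$$d\le C_K\sum_{k\le d}\|\zeta(f_k)\|^2\le C_K\,\mathbb E\|X\|_{L_2}^2\le C_K. \tag{2.1}$$

For this reason we assume Condition C only in Theorem 2.5.

Let $\mathcal P$ be the class of models (1.1) that satisfy Conditions A and B, with $\|f^0\|_K\le M$ and at most $s$ nonzero coefficients. The minimax error for a given loss is

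$$\inf\Big\{t\ge0:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P(\text{loss}>t)\le\tfrac14\Big\},$$

where $\inf\emptyset=\infty$. We denote it by $R_1$, $R_2$ and $R_\zeta$ for the losses $\|\hat\gamma-\gamma^0\|_1$, $\|\hat\gamma-\gamma^0\|_2$ and $\|\zeta(\hat f-f^0)\|^2$. The estimator $\hat f=0$ shows that $R_\zeta\le M^2$. Finally, set

$$u_n=\Big(\frac{\log p}{n}\Big)^{\frac12-\frac1q},\qquad v_n=n^{-\frac12+\frac1r},\qquad \nu_n=\max_{d\ge1}\,\min\Big\{\frac dn,\frac{M^2\mu_d}{d}\Big\}.$$

Unless stated otherwise, constants $C$ and those implicit in $\asymp$ depend only on $q,r,\Lambda$ and on the failure probability $\alpha$, where one appears.

### 2.2. Lower bounds.

The first obstruction comes from the tails of the scalar covariates.

**Theorem 2.1.** *If $n\le s^{q/(q-2)}\log(\lfloor p/s\rfloor/9)$, then $R_1=R_2=\infty$ and $R_\zeta=M^2$.*

In the example that gives $R_1=R_2=\infty$, the scalar covariates are uncorrelated, their law is known, and $f^0=0$. The proof also works without noise.

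The second obstruction comes from the tail of the curve.

**Theorem 2.2.** *For all $n\ge1$,*

$$R_1\ge M\sqrt s\,v_n,\qquad R_2\ge Mv_n,\qquad R_\zeta\ge\tfrac1{12}M^2\min\{1,sv_n^2\}.$$

*These bounds hold for a single known design in which $Z$ is bounded and $X$ takes values in a one-dimensional space.*

In both examples, Condition A holds because of an event of small probability. In the second, the sample usually misses that event. In the first, the sample may contain order $\log p$ occurrences of it, and these are still too few to locate the support.

### 2.3. Upper bound.

We insert weights into the penalty of [21]. They play the role that column normalization plays in [15, 19]. Let

$$w_j=\Big(1+\frac1n\sum_{i=1}^n|z_{ij}|^q\Big)^{1/2},\qquad \|\gamma\|_w=\sum_{j=1}^pw_j|\gamma_j|,$$

and define

$$(\hat f,\hat\gamma)\in\arg\min_{f\in\mathcal H,\ \gamma\in\mathbb R^p}\Big\{\|Y-\zeta(f)-Z^T\gamma\|_n^2+\lambda\|f\|_K^2+\rho\|\gamma\|_w\Big\}. \tag{2.2}$$

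For prediction we refit the slope. Let $d_*$ be the smallest $d\ge1$ with $d/n\ge M^2\mu_d/d$. Put $\lambda'=v_n^2+\mu_{d_*}/d_*$ and

$$\tilde f=\arg\min_{f\in\mathcal H}\Big\{\|Y-Z^T\hat\gamma-\zeta(f)\|_n^2+\lambda'\|f\|_K^2\Big\}. \tag{2.3}$$

For $\alpha\in(0,1)$, write $\rho_0=4\sqrt{2\log(8p/\alpha)/n}$.

**Theorem 2.3.** *There is a constant $C_0$ with the following property. Suppose that $n\ge C_0s^{q/(q-2)}\log p$, and take $\lambda=v_n^2$ and $\rho=\rho_0+Mv_n/\sqrt s$. Then for every model in $\mathcal P$, with probability at least $1-\alpha$,*

$$\|\hat\gamma-\gamma^0\|_1\le Cs\rho,\qquad \|\hat\gamma-\gamma^0\|_2\le C\sqrt s\,\rho,\qquad \|\zeta(\tilde f-f^0)\|^2\le C(s^2\rho^2+\nu_n).$$

Our main result says that these bounds are sharp.

**Theorem 2.4.** *Let $p\ge(10s)^3$, and let $C_0$ be the constant of Theorem 2.3 for $\alpha=1/4$.*

*(i) If $n\le\frac23s^{q/(q-2)}\log p$, then $R_1=R_2=\infty$ and $R_\zeta=M^2$.*

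*(ii) If $n\ge C_0s^{q/(q-2)}\log p$, then*

$$R_1\asymp\sqrt s\,R_2\asymp s\sqrt{\frac{\log p}{n}}+\frac{M\sqrt s}{n^{1/2-1/r}},$$

$$R_\zeta\asymp\min\Big\{M^2,\ \frac{s^2\log p}{n}+\frac{M^2s}{n^{1-2/r}}+\nu_n\Big\}.$$

The case $M=0$ is the sparse linear model, so the second term in $R_1$ is the price of the unknown slope. To see when it matters, fix $M>0$, let $s=\lceil n^a\rceil$ with $0\le a<1$, and let $p\ge(10s)^3$ grow polynomially in $n$. Then the $\ell_1$ rate in (1.2) is attainable over $\mathcal P$ if and only if

$$\frac2r\le a<1-\frac2q.$$

Thus the rate fails for very sparse vectors as well as for insufficiently sparse ones. The window is nonempty exactly when $1/q+1/r<1/2$.

The kernel enters only through $\nu_n$. For fixed $K$ and $M>0$ we have $\nu_n=O(n^{-2/3})$, since $\sum_\ell\mu_\ell<\infty$. Moreover, $\nu_n=O(1/n)$ only when $K$ has finite rank. The absence of a kernel term from (1.2) is therefore explained by (2.1).

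Our last result restores Condition C, so that boundedness is the only hypothesis of [21] being relaxed.

**Theorem 2.5.** *Put $n_*=s^{q/(q-2)}\log p+s^{r/(r-2)}$.*

*(i) Assume Conditions A–C, and let $\gamma^0$ be $s$-sparse and $f^0\in\mathcal H$ arbitrary. There are constants $C_1,C$, depending also on $C_K$, with the following property. If $n\ge C_1n_*$, then with probability at least $1-\alpha$ the estimator (2.2) with $\lambda=0$ and $\rho=\rho_0$ satisfies*

$$\|\hat\gamma-\gamma^0\|_1+\|\zeta(\hat f-f^0)\|\le Cs\sqrt{\log p/n}.$$

*(ii) Let $K$ have rank one, $p\ge(10s)^3$ and $n\le n_*/6$. Then $R_1\ge2M$ and $R_\zeta\ge M^2/4$, even if $\mathcal P$ is restricted to designs satisfying Condition C with $C_K=4$.*

If $q,r\ge4$, then $n_*\le2s^2\log p$, so (1.2) remains valid whenever its right sides tend to zero. If $\min\{q,r\}<4$, take $p=(10s)^3$ and $n=\lfloor n_*/6\rfloor$, and let $s\to\infty$. Then $s^2\log p/n\to0$, but for fixed $M>0$ no estimator is uniformly consistent. Hence four moments are exactly what is needed to remove boundedness from the theorem of [21].

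## 3. Computing algorithm.

The slope can be eliminated from (2.2), as is done for the lava estimator in [4]. Let $\Sigma$ be the $n\times n$ matrix with entries

$$\Sigma_{ik}=\langle\Phi_i,\Phi_k\rangle_K=\iint X_i(t)K(t,t')X_k(t')\,dt\,dt'.$$

For $\lambda>0$ let $A=(I+\Sigma/(n\lambda))^{-1}$, and for $\lambda=0$ let $A$ be the orthogonal projection on $\ker\Sigma$. In both cases $0\preceq A\preceq I$. Solving the quadratic problem in $f$ gives, for $y\in\mathbb R^n$,

$$|y|_A^2:=\frac1ny^TAy=\min_{f\in\mathcal H}\big\{\|y-\zeta(f)\|_n^2+\lambda\|f\|_K^2\big\}. \tag{3.1}$$

Hence

$$\hat\gamma\in\arg\min_\gamma\big\{|Y-Z^T\gamma|_A^2+\rho\|\gamma\|_w\big\}. \tag{3.2}$$

This is an ordinary Lasso after multiplying the data by $A^{1/2}$ and dividing the $j$-th column by $w_j$. The refit (2.3) is $\tilde f=\sum_i\theta_i\Phi_i$, with $\theta=(\Sigma+n\lambda'I)^{-1}(Y-Z^T\hat\gamma)$.

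## 4. Proofs.

We use Le Cam's method [18] in the following form.

**Lemma 4.1.** *Let $\bar P_+$ and $\bar P_-$ be mixtures of sample laws over two finite families of parameters. Suppose that the families are at distance at least $2t$ in some pseudometric, and that $\mathrm{TV}(\bar P_+,\bar P_-)\le1/3$. Then every estimator has error at least $t$ with probability at least $1/3$ under some parameter. The total variation bound holds if $\chi^2(\bar P_\pm,Q)\le1/9$ for a common law $Q$.*

*Proof.* Let $E$ be the event that the estimate is at distance less than $t$ from the first family. The error is at least $t$ on $E^c$ under the first family, and on $E$ under the second. Also $\bar P_+(E^c)+\bar P_-(E)\ge2/3$. The last assertion follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality. ∎

A *sign* is a uniform variable on $\{-1,1\}$. A *balanced block* is a vector $\xi\in\mathbb R^s$ obtained from $s$ independent signs by subtracting their average. If $J$ is the all-ones matrix, then

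$$|\xi_j|\le2,\qquad \sum_j\xi_j=0,\qquad \mathrm{Cov}(\xi)=I-J/s. \tag{4.1}$$

In the constructions below, the basic random ingredients are independent.

**Proof of Theorem 2.1.** *The design.* Let $N=\lfloor p/s\rfloor$ and $\pi=s^{-q/(q-2)}$. Choose disjoint sets $B_1,\dots,B_N$ of $s$ indices, each carrying its own balanced block. Let $U,W_1,\dots,W_N$ be signs and let $\eta$ be Bernoulli$(\pi)$. For $\beta\in\{0,1\}$ set

$$X=U\phi_1,\qquad z_j=\tfrac14\big(\xi_j+\beta U+\pi^{-1/q}\eta W_b\big)\quad(j\in B_b).$$

The remaining coordinates are signs divided by 4. Condition B follows from Minkowski's inequality.

Projection on $\zeta(\mathcal H)$ removes exactly the term $\beta U/4$. The residuals in different blocks are uncorrelated. Since $\pi^{1-2/q}=1/s$, their covariance within a block is

$$\tfrac1{16}\big(I-J/s+\pi^{1-2/q}J\big)=I/16.$$

So Condition A holds.

*The hypotheses.* For $t\ge0$, let $\bar P_\pm$ be the uniform mixture over $b\le N$ of the sample laws with

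$$\gamma^0=\pm t\mathbf 1_{B_b},\qquad f^0=\mp\tfrac14\beta ts\,\phi_1.$$

By (4.1), $Y=\frac14ts\,\pi^{-1/q}\eta V+\epsilon$. Here $V=\pm W_b$ when $\eta=1$, and we let $V$ be a fresh sign when $\eta=0$.

Reveal all of $\xi,U,W,\eta,V,\epsilon$ to the statistician. This can only increase total variation. Let $Q$ be the law under which $V$ is always a fresh sign. One observation has density $1\pm\eta VW_b$ with respect to $Q$, and

$$\mathbb E_Q\big[(1\pm\eta VW_b)(1\pm\eta VW_{b'})\big]=1+\pi\mathbf 1\{b=b'\}.$$

The hypothesis of the theorem says that $n\pi\le\log(N/9)$. Therefore

$$\chi^2(\bar P_\pm,Q^{\otimes n})=\frac{(1+\pi)^n-1}{N}\le\frac19$$

for every $t$.

*Conclusion.* First take $\beta=0$. Then $f^0=0$, and the two families of coefficients are at distance at least $t\sqrt{2s}$ in both $\ell_1$ and $\ell_2$. Since $t$ is arbitrary, Lemma 4.1 gives $R_1=R_2=\infty$.

Next take $\beta=1$ and $t=4M/s$. The slopes $\mp M\phi_1$ are at distance $2M$ in the seminorm $\|\zeta(\cdot)\|$. Hence $R_\zeta\ge M^2$. ∎

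The next proof hides information in an event of probability of order $1/n$. This device is familiar from heavy-tailed mean estimation [6].

**Proof of Theorem 2.2.** Put

$$\pi=\frac1{3n},\qquad v=\pi^{1/2-1/r},\qquad \beta=\min\{1,\sqrt s\,v\},\qquad \theta=\frac{\beta}{\sqrt s\,v}.$$

Then $v\ge v_n/\sqrt3$, $v\le\beta\le1$ and $\theta\le1$. Let $U,W$ be signs, let $\eta$ be Bernoulli$(\pi)$, and let $\xi$ be a balanced block. Set

$$X=\tfrac12\big(\beta U+\pi^{-1/r}\eta W\big)\phi_1,\qquad z_j=\tfrac14(\xi_j+\theta U)\quad(j\le s).$$

The other coordinates are signs divided by 4. Condition B holds, and $Z$ is bounded.

The residual of $U$ after projection on $\zeta(\phi_1)$ has variance $v^2/(\beta^2+v^2)\ge v^2/(2\beta^2)$. The residual covariance of $(z_1,\dots,z_s)$ is thus at least

$$\frac1{16}\Big(I-\frac Js+\frac{\theta^2v^2}{2\beta^2}J\Big)=\frac1{16}\Big(I-\frac J{2s}\Big)\succeq\frac I{32}.$$

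Since $\Lambda^2\le1/(16q)<1/32$, Condition A holds.

Consider the two models

$$f^0=\pm M\phi_1,\qquad \gamma^0=\mp\frac{2Mv}{\sqrt s}\mathbf 1_{\{1,\dots,s\}}.$$

Here $Z^T\gamma^0=\mp M\beta U/2$, so $Y=\epsilon$ in both models whenever $\eta=0$. The sample laws are therefore at total variation distance at most $n\pi=1/3$.

Half the distance between the parameters is $2M\sqrt s\,v$ in $\ell_1$, $2Mv$ in $\ell_2$, and at least $M\beta/2$ in $\|\zeta(\cdot)\|$. Lemma 4.1 gives the three bounds. ∎

For the upper bounds we need the dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see [10, Section 3.3].

**Lemma 4.2.** *Let $|\cdot|$ be a norm on a finite-dimensional Euclidean space, and let $G$ be a standard Gaussian vector in that space. For every $m\ge1$, the Euclidean unit ball is covered by at most $e^m$ balls of $|\cdot|$-radius $C\,\mathbb E|G|/\sqrt m$, where $C$ is absolute.*

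The next lemma follows the scheme of [16], which combines Maurey's empirical method with chaining. Splitting a Rademacher sum into its largest terms and a sub-Gaussian remainder goes back to [13], and is used for chaining in [12]. The point here is that, for finite $q$ and $r$, the resulting series converges geometrically. A comparable absence of logarithms is known from Bourgain's theorem on $\Lambda(p)$ sets [1].

**Lemma 4.3.** *Let $\psi_1,\dots,\psi_p\in\mathbb R^n$ satisfy $\|\psi_j\|_{n,q}\le D_1$, and let $h_1,\dots,h_n\in\mathcal H$ satisfy $n^{-1}\sum_i\|h_i\|_K^r\le D_2^r$. Define*

$$\mathcal A=\Big\{\sum_j\delta_j\psi_j:\|\delta\|_1\le1\Big\},\qquad \mathcal B=\big\{(\langle h_i,f\rangle_K)_{i\le n}:\|f\|_K\le1\big\}.$$

*Let $\mathcal G\subset\mathcal A+\mathcal B$ be nonempty, let $\Gamma=\sup_{g\in\mathcal G}\|g\|_n$, and let $\sigma_1,\dots,\sigma_n$ be independent signs. Then*

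$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\sigma_ig_i^2\Big|\le C\,\Gamma\,(D_1u_n+D_2v_n).$$

*Proof.* For an integer $m\ge1$ define the norm

$$[x]_m=\max_{|I|\le m}\Big(\frac1n\sum_{i\in I}x_i^2\Big)^{1/2}.$$

It is nondecreasing in $m$ and equals $\|x\|_n$ for $m\ge n$. By Hölder's inequality,

$$[x]_m\le(m/n)^{1/2-1/t}\|x\|_{n,t}\qquad(t\ge2). \tag{4.2}$$

*Step 1: coverings.* We claim that $\mathcal A$ is covered by at most $e^{2m}$ balls of $\|\cdot\|_{n,q}$-radius $CD_1\min\{1,\sqrt{\log p/m}\}$. For $m<\log p$, one ball centered at zero suffices.

Otherwise let $N=\lfloor m/\log p\rfloor$. Each $x\in\mathcal A$ is the mean of a random vector with values in $\{0,\pm\psi_1,\dots,\pm\psi_p\}$. Take independent copies $V_1,\dots,V_N$ of this vector. Symmetrization, Khintchine's inequality and Minkowski's inequality give

$$\mathbb E\Big\|\frac1N\sum_lV_l-x\Big\|_{n,q}\le\frac{2\sqrt q}{N}\,\mathbb E\Big(\sum_l\|V_l\|_{n,q}^2\Big)^{1/2}\le\frac{2\sqrt q\,D_1}{\sqrt N}.$$

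There are at most $(2p+1)^N\le e^{2m}$ possible averages, which proves the claim.

Next apply Lemma 4.2 on the span of the $h_i$, with the norm $|f|=\|(\langle h_i,f\rangle_K)_i\|_{n,r}$. Since $\mathbb E|G|\le\sqrt r\,D_2$, the set $\mathcal B$ is covered by at most $e^m$ balls of $\|\cdot\|_{n,r}$-radius $CD_2/\sqrt m$.

Now take $m=2^k$ and combine the two coverings using (4.2). Moving the centers into $\mathcal G$ at most doubles the radius. We obtain maps $g\mapsto g^{(k)}\in\mathcal G$, taking at most $e^{3m}$ values, with $[g-g^{(k)}]_m\le d_k$, where

$$d_k=CD_1u_n\min\Big\{\Big(\frac{2^k}{\log p}\Big)^{\frac12-\frac1q},\Big(\frac{\log p}{2^k}\Big)^{\frac1q}\Big\}+CD_2v_n2^{-k/r}.$$

For $k=0$ we use $g^{(0)}=0$ instead. This is allowed because (4.2) gives $[g]_1\le d_0$. Summing the geometric series on either side of $2^k=\log p$, we get

$$\sum_{k\ge0}d_k\le C(D_1u_n+D_2v_n). \tag{4.3}$$

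*Step 2: chaining.* Fix $k$ and $m=2^k$. Put $x=g^{(k+1)}-g^{(k)}$ and $y=g^{(k+1)}+g^{(k)}$. Then $[x]_m\le d_k+d_{k+1}$ and $\|y\|_n\le2\Gamma$.

Let $I$ index the $\min\{m,n\}$ largest values of $|x_i|$. By Cauchy–Schwarz,

$$\Big|\frac1n\sum_{i\in I}\sigma_ix_iy_i\Big|\le[x]_m\|y\|_n.$$

Outside $I$ we have $x_i^2\le n[x]_m^2/m$. Hence $n^{-1}\sum_{i\notin I}\sigma_ix_iy_i$ is sub-Gaussian with variance proxy $[x]_m^2\|y\|_n^2/m$.

There are at most $e^{9m}$ pairs $(x,y)$, and $\sqrt{2\log(2e^{9m})/m}\le5$. The sub-Gaussian maximal inequality therefore gives

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\sigma_i\big\{(g_i^{(k+1)})^2-(g_i^{(k)})^2\big\}\Big|\le12\,\Gamma\,(d_k+d_{k+1}).$$

Since $g^{(0)}=0$ and $g^{(k)}\to g$, summing over $k$ and using (4.3) completes the proof. ∎

**Lemma 4.4.** *Assume Condition B. With probability at least $1-\alpha$, for all $\delta\in\mathbb R^p$ and $f\in\mathcal H$ simultaneously, the function $g=Z^T\delta+\zeta(f)$ satisfies*

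$$\|g\|\le2\|g\|_n+C\big(u_n\|\delta\|_w+v_n\|f\|_K\big). \tag{4.4}$$

*Proof.* Let $\tau=(n/\log p)^{1/q}$, $\bar z_j=z_j\mathbf 1\{|z_j|\le\tau\}$ and $\bar g=\sum_j\delta_j\bar z_j+\zeta(f)$. We have $(z_j-\bar z_j)^2\le\tau^{2-q}|z_j|^q=u_n^2|z_j|^q$. Therefore

$$\|g-\bar g\|\le u_n\|\delta\|_1,\qquad \|g-\bar g\|_n\le u_n\|\delta\|_w. \tag{4.5}$$

The variables $|\bar z_{ij}|^q/\tau^q$ lie in $[0,1]$ and have mean at most $\log p/n$. Since $e^x\le1+(e-1)x$ on $[0,1]$,

$$\mathbb E\exp\big(\|\bar z_j\|_{n,q}^q\log p\big)\le p^{e-1}.$$

Summing over $j$ and applying Jensen's inequality yields $\mathbb E\max_j\|\bar z_j\|_{n,q}^q\le e$. Thus the variable

$$D=\max_j\|\bar z_j\|_{n,q}+\Big(\frac1n\sum_i\|X_i\|_{L_2}^r\Big)^{1/r}$$

satisfies $\mathbb ED^2\le9$.

For $a>0$ define

$$\mathcal G=\{\bar g:\ \|\bar g\|\le1,\ u_n\|\delta\|_1\le a,\ v_n\|f\|_K\le a\},\qquad \Delta=\sup_{\bar g\in\mathcal G}\big|\|\bar g\|_n^2-\|\bar g\|^2\big|.$$

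The class $\mathcal G$ has a square-integrable envelope, so $\mathbb E\Delta<\infty$. Symmetrize, and apply Lemma 4.3 conditionally on the sample, with $\psi_j=a\bar z_j/u_n$ and $h_i=a\Phi_i/v_n$. Since $\Gamma^2\le1+\Delta$, Cauchy–Schwarz gives

$$\mathbb E\Delta\le Ca\,\mathbb E\big[D\sqrt{1+\Delta}\big]\le3Ca\sqrt{1+\mathbb E\Delta}.$$

Choose $a=a(q,r,\alpha)$ so small that this forces $\mathbb E\Delta\le3\alpha/4$. Then $\Delta\le3/4$ with probability at least $1-\alpha$.

On that event, suppose that $\|\bar g\|>(u_n\|\delta\|_1+v_n\|f\|_K)/a$. Then $\bar g/\|\bar g\|\in\mathcal G$, and so $\|\bar g\|\le2\|\bar g\|_n$. Hence in every case

$$\|\bar g\|\le2\|\bar g\|_n+(u_n\|\delta\|_1+v_n\|f\|_K)/a.$$

Together with (4.5) and $\|\delta\|_1\le\|\delta\|_w$, this proves (4.4). ∎

## Appendix.

**Proof of Theorem 2.3.** Let $S$ be the support of $\gamma^0$. Write $\delta=\hat\gamma-\gamma^0$ and $x=|Z^T\delta|_A$. We use three events, each of probability at least $1-\alpha/4$.

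- The inequality (4.4) holds.
- We have $\sum_{j\in S}w_j^2\le8s/\alpha$. This follows from $\mathbb Ew_j^2\le2$ and Markov's inequality.
- We have $|n^{-1}\epsilon^TAz_j|\le\rho_0w_j/4$ for all $j$. Indeed, given the design, $n^{-1}\epsilon^TAz_j$ is centered normal with variance at most $\|z_j\|_n^2/n\le w_j^2/n$, and a union bound applies.

*The linear part.* By (3.1), $|\zeta(f^0)|_A\le Mv_n$. Compare the values of (3.2) at $\hat\gamma$ and $\gamma^0$, and use $\|\gamma^0\|_w-\|\hat\gamma\|_w\le2\|\delta_S\|_w-\|\delta\|_w$. This gives

$$x^2\le\frac\rho2\|\delta\|_w+2Mv_nx+\rho\big(2\|\delta_S\|_w-\|\delta\|_w\big).$$

Since $Mv_n\le\rho\sqrt s$ and $\|\delta_S\|_w\le C\sqrt s\,\|\delta\|_2$, we obtain

$$x^2+\frac\rho2\|\delta\|_w\le C\rho\sqrt s\,(x+\|\delta\|_2). \tag{A.1}$$

Let $f$ attain the minimum in (3.1) for $y=Z^T\delta$. Apply Condition A and (4.4) to $Z^T\delta-\zeta(f)$. Because $\lambda=v_n^2$,

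$$\|\delta\|_2\le C(x+u_n\|\delta\|_w). \tag{A.2}$$

The sample size condition says that $\sqrt s\,u_n\le C_0^{-(q-2)/(2q)}$. For large $C_0$, inserting (A.2) into (A.1) therefore gives

$$x^2+\frac\rho4\|\delta\|_w\le C\rho\sqrt s\,x.$$

It follows that $x\le C\rho\sqrt s$ and $\|\delta\|_1\le\|\delta\|_w\le Cs\rho$. Then (A.2) gives $\|\delta\|_2\le C\sqrt s\,\rho$.

*The functional part.* Put $h=\tilde f-f^0$ and $T_n=n^{-1}\sum_i\Phi_i\otimes\Phi_i$. The normal equation of (2.3) is

$$(T_n+\lambda')h=\frac1n\sum_i(\epsilon_i-Z_i^T\delta)\Phi_i-\lambda'f^0.$$

The map $F:y\mapsto(T_n+\lambda')^{-1/2}n^{-1}\sum_iy_i\Phi_i$ is a contraction from $(\mathbb R^n,\|\cdot\|_n)$ to $\mathcal H$. Also $\|Z^T\delta\|_n\le\|\delta\|_w$. Hence

$$\big(\|\zeta(h)\|_n^2+\lambda'\|h\|_K^2\big)^{1/2}\le\|F\epsilon\|_K+Cs\rho+M\sqrt{\lambda'}. \tag{A.3}$$

Given the design, $\|F\epsilon\|_K^2$ has mean $n^{-1}\mathrm{tr}\{T_n(T_n+\lambda')^{-1}\}$. Evaluate this trace in the basis $\sqrt{\mu_\ell}\,\phi_\ell$. Bound the operator by $I$ for $\ell<d_*$ and by $T_n/\lambda'$ for $\ell\ge d_*$. We get

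$$\mathbb E\|F\epsilon\|_K^2\le\frac1n\Big(d_*+\frac{\mu_{d_*}}{\lambda'}\mathbb E\|X\|_{L_2}^2\Big)\le\frac{2d_*}n.$$

So $\|F\epsilon\|_K^2\le8d_*/(\alpha n)$ on a fourth event of probability at least $1-\alpha/4$. Since $\lambda'\ge v_n^2$, (4.4) and (A.3) give

$$\|\zeta(h)\|^2\le C\Big(\frac{d_*}n+s^2\rho^2+M^2v_n^2+\frac{M^2\mu_{d_*}}{d_*}\Big).$$

By the definition of $d_*$, both $(d_*-1)/n$ and $M^2\mu_{d_*}/d_*$ are at most $\nu_n$. Both $1/n$ and $M^2v_n^2$ are at most $s^2\rho^2$. This proves the last bound. ∎

**Proof of Theorem 2.4.** The assumption on $p$ gives $N:=\lfloor p/s\rfloor\ge9p^{2/3}$, so (i) follows from Theorem 2.1. The upper bounds in (ii) follow from Theorem 2.3 and $R_\zeta\le M^2$. Theorem 2.2 supplies the lower bounds that involve $r$. The remaining two come from standard arguments, which we include for completeness.

*The terms with $\log p$.* We use the sparse mixture argument for linear functionals [2, 5], with the Gaussian computation of [20]. Let

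$$a=\sqrt{\log p/n},\qquad b=\frac1{2\sqrt q},\qquad \beta=\min\Big\{\frac12,\frac M{as}\Big\}.$$

Take $X=U\phi_1$ and $z_j=\beta U+bG_j$, where $U$ is a sign and $G$ is an independent standard Gaussian vector. Conditions A and B hold.

Fix $s$ disjoint groups of $N$ indices, and let $T$ contain one uniformly chosen index from each. Let $\bar P_\pm$ be the mixture over $T$ with $\gamma^0=\pm a\mathbf 1_T$ and $f^0=\mp\beta as\,\phi_1$. Then $Y=\pm ab\sum_{j\in T}G_j+\epsilon$, and $U$ is independent of $(G,Y)$.

Put $\varsigma^2=1+a^2b^2s$. The law $P_T$ of $(G,Y/\varsigma)$ is $N(0,I+E_T)$, where

$$E_T=\pm\frac{ab}{\varsigma}\begin{pmatrix}0&\mathbf 1_T\\ \mathbf 1_T^{\,\top}&0\end{pmatrix},\qquad \|E_T\|_{\rm op}<1.$$

For $Q=N(0,I)$ and $k=|T\cap T'|$, Gaussian integration gives

$$\int\frac{dP_T\,dP_{T'}}{dQ}=\det(I-E_TE_{T'})^{-1/2}=\Big(1-\frac{a^2b^2k}{\varsigma^2}\Big)^{-1}\le1+a^2b^2k.$$

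The $n$-th power of the right side is at most $p^{k/3}$. For independent $T$ and $T'$, the overlap $k$ is Binomial$(s,1/N)$. Therefore

$$1+\chi^2(\bar P_\pm,Q^{\otimes n})\le\exp(sp^{1/3}/N)\le e^{1/90}<10/9.$$

Lemma 4.1 gives $R_1\ge as$, $R_2\ge a\sqrt{s/2}$ and $R_\zeta\ge\min\{a^2s^2/4,M^2\}$.

*The term $\nu_n$.* We use Assouad's method [18]. Fix $d$ with $\mu_d>0$. Let $X=d^{-1/2}\sum_{\ell\le d}U_\ell\phi_\ell$, where the $U_\ell$ and the $z_j$ are independent signs. Take $\gamma^0=0$ and

$$f^0=a\sum_{\ell\le d}\omega_\ell\phi_\ell,\qquad \omega\in\{-1,1\}^d,\qquad a^2=\frac1{100}\min\Big\{\frac dn,\frac{M^2\mu_d}d\Big\}.$$

Then $\|f^0\|_K\le M$. Changing one $\omega_\ell$ gives Kullback–Leibler divergence $2na^2/d\le1/50$, and hence total variation at most $1/10$.

Estimate $\omega_\ell$ by the sign of $\langle\hat f,\phi_\ell\rangle_{L_2}$, and let $H$ count the errors. Under the uniform prior, $\mathbb EH\ge0.45d$. Since $H\le d$, we have $H\ge d/10$ with probability greater than $1/3$. The prediction loss is at least $a^2H/d$. Maximizing over $d$ gives $R_\zeta\ge\nu_n/1000$.

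Taking the maximum of the lower bounds proves (ii). ∎

**Proof of Theorem 2.5.** (i) By (2.1), $\dim\mathcal H\le C_K$. For $\lambda=0$ the estimator does not depend on the norm of $\mathcal H$. We may therefore replace $K$ by the kernel of the $L_2$ projection on $\mathcal H$, so that $\|f\|_K=\|f\|_{L_2}$.

For $g=Z^T\delta+\zeta(f)$, Condition C gives $\|f\|_K\le\sqrt{C_K}\,(\|g\|+\|\delta\|_1)$. Insert this into (4.4). When $C_1$ is large, $v_n$ is small, and we obtain

$$\|g\|\le4\|g\|_n+C(u_n+v_n)\|\delta\|_w. \tag{A.4}$$

Now let $\delta=\hat\gamma-\gamma^0$. Since $A\zeta(f^0)=0$, inequality (A.1) holds with $\rho=\rho_0$. By (A.4), inequality (A.2) holds with $u_n+v_n$ in place of $u_n$. The condition $n\ge C_1n_*$ makes $\sqrt s\,(u_n+v_n)$ small, so $\|\delta\|_w\le Cs\rho_0$ as before.

On the sample, $\zeta(\hat f-f^0)=(I-A)(\epsilon-Z^T\delta)$, and $\mathbb E\|(I-A)\epsilon\|_n^2\le C_K/n$. Use Markov's inequality with failure probability $\alpha/4$, and apply (A.4) to $g=\zeta(\hat f-f^0)$. This gives $\|\zeta(\hat f-f^0)\|\le Cs\rho_0$.

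(ii) Either $3n\le s^{q/(q-2)}\log p$ or $3n\le s^{r/(r-2)}$. In the first case Theorem 2.1 applies, and its designs satisfy $\|\zeta(f)\|=\|f\|_{L_2}$ on $\mathcal H=\mathrm{span}(\phi_1)$.

In the second case, the proof of Theorem 2.2 has $\sqrt s\,v\ge1$ and $\beta=1$. Its design then satisfies Condition C with $C_K=4$, and that proof gives $R_1\ge2M$ and $R_\zeta\ge M^2/4$. ∎
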